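# Convexifying Robust Markowitz

Claude

*Autonomous unpublished manuscript*

**Abstract.** Härdle, Klochkov, Petukhina and Zhivotovskiy showed that, under heavy tails, the action $\Sigma w$ of a covariance matrix can be estimated in polynomial time at nearly the Gaussian rate. The same task is believed to be hard for $\Sigma$ itself. Their estimate is not known to be the gradient of any function, so it gives the investor no risk model. We ask whether a convex risk model with this accuracy can be computed, and show that it can. One weights the $t$-th squared portfolio return by $1/(1+X_t^\top MX_t)$ and minimizes over positive semi-definite matrices $M$ of small trace. The result is convex in the portfolio for every data set. Under bounded kurtosis and adversarial outliers, its gradient estimates $\Sigma w$ uniformly at the optimal rate, with no logarithmic loss. A second construction estimates the volatility of every portfolio by a computable norm, at the dimension-free rate of Gaussian mean estimation. Robust Markowitz optimization with convex constraints and costs thus becomes a single convex program.

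## 1 Introduction

The portfolio theory of Markowitz (1952) is built on the risk function $R(w)=\frac12 w^\top\Sigma w$, and much of its usefulness comes from convexity. Diversification is never penalized, constraints and trading costs are easy to add, and optimality can be certified by duality. Any positive semi-definite estimate of $\Sigma$ preserves these properties. For heavy-tailed returns, however, no known polynomial-time covariance estimator has Gaussian accuracy at high confidence levels.

Härdle, Klochkov, Petukhina and Zhivotovskiy (2022), henceforth HKPZ, found a way around this obstacle. They estimate $\Sigma w$ by running a robust mean algorithm separately for each $w$, and feed the result to projected gradient descent. Nothing in this construction makes the estimate continuous or monotone in $w$. The descent has no known objective function, and its analysis in the ill-conditioned case relies on early stopping.

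The obvious robust objectives are not convex. Suppose that three blocks of data on two assets have covariances $e_1e_1^\top$, $e_2e_2^\top$ and $0$. The median of the block variances is $\min(w_1^2,w_2^2)$, so each asset appears riskless while their mixture does not. This is an instance of the tension between robustness and subadditivity studied by Cont, Deguest and Scandolo (2010). It leads to our question.

*The action of $\Sigma$ is easy to estimate and the matrix appears to be hard. On which side does a convex risk function fall?*

We show that it falls on the easy side. There are three main results.

- The function
$$
w\mapsto\min_{M\succeq0,\ \operatorname{Tr}M\le\tau}\ \frac1{2T}\sum_{t=1}^T\frac{(X_t^\top w)^2}{1+X_t^\top MX_t}
$$
is convex, and its gradient estimates $\Sigma w$ at the optimal rate (Theorem 2.1). It uses neither blocks nor norm truncation. The bound removes the logarithm from that of HKPZ and includes the resistance to outliers that they anticipated for their own estimator.

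- The ellipsoid $\Sigma^{1/2}\mathbb B$, where $\mathbb B$ is the Euclidean unit ball, can be estimated in Hausdorff distance at the Gaussian rate by a tractable convex body (Theorem 4.1). For low-risk portfolios this is more accurate than an operator-norm bound on $\Sigma$.

- The usual convex devices, namely convex losses combined with weights that depend on $\|X_t\|$, cannot achieve this (Proposition 5.1).

As consequences, we sharpen both portfolio guarantees of HKPZ and extend them to arbitrary convex constraints.

### 1.1 Notation

We write $a\lesssim b$ if $a\le Cb$, and $a\sim b$ if also $b\lesssim a$. Constants depend only on the kurtosis bound $K$ introduced below. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|w\|_A=(w^\top Aw)^{1/2}$. The volatility is $\sigma(w)=\|w\|_\Sigma$, and the effective rank is $\mathbf r(\Sigma)=\operatorname{Tr}\Sigma/\|\Sigma\|$. We put $\mathcal M_\tau=\{M\succeq0:\operatorname{Tr}M\le\tau\}$.

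For a sequence $(f_t)$ and a set $S\subset\{1,\dots,T\}$, let $P_Sf=T^{-1}\sum_{t\in S}f_t$. The full average is $P_Tf$.

## 2 Convex risk models

Consider $N$ assets whose returns have mean $\mu$ and covariance $\Sigma\neq0$. As in HKPZ, we center the data by taking differences of disjoint pairs, divided by $\sqrt2$. This halves the sample, preserves the covariance and bounded kurtosis, and does not increase the number of outliers. We therefore work under the following assumption throughout.

**Assumption 2.1 (Bounded kurtosis, with outliers).** The random vector $X$ has mean zero and covariance $\Sigma$, and $\mathsf E(X^\top u)^4\le K^4\sigma(u)^4$ for all $u\in\mathbb R^N$. An adversary inspects $T$ independent copies of $X$ and replaces at most $m\ge0$ of them. We observe the resulting vectors $X_1,\dots,X_T$.

For a confidence parameter $\delta\in(0,1)$, set
$$
\varepsilon_{\mathbf r}=\sqrt{\frac{\mathbf r(\Sigma)+\log(1/\delta)+m}{T}},\qquad
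\varepsilon_N=\sqrt{\frac{N+\log(1/\delta)+m}{T}}.
$$

**Theorem (A simplified statement).** *Let $\varepsilon_{\mathbf r}\le1$. There are a convex function $\hat R$ and a norm $\hat\sigma$, both computable by semi-definite programming, such that with probability at least $1-\delta$, for all $w$,*
$$
\|\nabla\hat R(w)-\Sigma w\|\lesssim\|\Sigma\|\,\varepsilon_{\mathbf r}\|w\|,
\qquad
0\le\hat\sigma(w)-\sigma(w)\lesssim\|\Sigma\|^{1/2}\varepsilon_{\mathbf r}\|w\|.
$$

### 2.1 Recent advances in robust covariance estimation

The optimal operator-norm rate under Assumption 2.1 is $\|\Sigma\|\varepsilon_{\mathbf r}$. Following Mendelson and Zhivotovskiy (2020), it was attained by Abdalla and Zhivotovskiy (2022) and Oliveira and Rico (2022), with no known efficient implementation. If computation is ignored, any uniformly accurate risk model determines a matrix with at most twice its error. The rates above therefore cannot be improved in general.

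Efficient matrix estimators lose a power of the dimension or of the confidence term. Norm truncation gives $\|\Sigma\|\sqrt{\mathbf r(\Sigma)\log(N/\delta)/T}$ (Minsker and Wei, 2017). For $\|\Sigma\|\sim1$ and $\delta=2^{-N}$, Cherapanamjeri et al. (2020) obtain roughly $N^{3/4}/\sqrt T$ under certifiable eighth moments, and give evidence of a computational barrier. Under four moments, Hopkins and Tiegel (2026) obtain the outlier term $N^{1/4}\sqrt{m/T}$ in relative spectral norm, from polynomially many observations.

Estimators that treat each direction separately avoid these losses, but come with no convexity guarantee. This applies to the directional variance estimators of Catoni (2016) and Giulini (2018), to robust gradient methods (Prasad et al., 2020; HKPZ), and to the star-shaped approximations of the covariance ellipsoid in Mendelson (2018). To our knowledge, no earlier risk model is at once convex, efficiently computable and rate-optimal.

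Several of our ingredients are known. Scores $X_t^\top MX_t$ with trace-bounded $M$ are standard in robust mean estimation (Cheng, Diakonikolas and Ge, 2019; Hopkins, Li and Zhang, 2020; Depersin and Lecué, 2022). Reciprocal quadratic weights occur in M-estimation of scatter (Maronna, 1976). Joint convexity in a parameter and a scale goes back to Huber (1981), and has a matrix version in Argyriou, Evgeniou and Pontil (2008). Our concentration lemma follows the PAC-Bayesian arguments of Catoni (2016) and Zhivotovskiy (2024). The new step is to minimize the weighted risk itself over $M$. This preserves convexity, and the first-order condition in $M$ supplies the spectral bound that robust mean algorithms obtain by filtering.

### 2.2 A potential for the robust gradient

For $M\succeq0$, let
$$
\hat\Sigma(M)=\frac1T\sum_{t=1}^T\frac{X_tX_t^\top}{1+X_t^\top MX_t}.
$$
Fix $\tau>0$ and an offset $M_0\in\mathcal M_\tau$, and define
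$$
\hat R(w)=\frac12\min_{M\in\mathcal M_\tau}w^\top\hat\Sigma(M_0+M)\,w. \tag{1}
$$
The offset only serves to control smoothness, and the reader may take $M_0=0$.

**Lemma 2.1.** *For every data set, $\hat R$ is convex, differentiable and homogeneous of degree two. If $M_w$ is any minimizer in (1), then*
$$
\nabla\hat R(w)=\hat\Sigma(M_0+M_w)\,w.
$$
*The gradient is Lipschitz with constant $\|\hat\Sigma(M_0)\|$.*

*Proof.* The function $(x,c)\mapsto x^2/c$ is convex on $\mathbb R\times(0,\infty)$. Hence the objective in (1) is jointly convex in $(w,M)$, and its minimum over the compact convex set $\mathcal M_\tau$ is convex in $w$. Homogeneity is clear.

The quadratic $Q(v)=\frac12v^\top\hat\Sigma(M_0+M_w)v$ dominates $\hat R$ and equals it at $w$. Every subgradient of $\hat R$ at $w$ is therefore a subgradient of $Q$, which proves the gradient formula. Since $\hat\Sigma(M_0+M_w)\preceq\hat\Sigma(M_0)$, we also have
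$$
\hat R(v)\le\hat R(w)+\nabla\hat R(w)^\top(v-w)+\tfrac12\|\hat\Sigma(M_0)\|\,\|v-w\|^2.
$$
For a convex function, this inequality is equivalent to the Lipschitz claim. ∎

The next proposition covers the well-conditioned and ill-conditioned cases together. Its parameter $\lambda$ appears only in the analysis. We postpone the proof to Appendix A.2.

**Proposition 2.1.** *Fix $\lambda\in[0,\|\Sigma\|]$ such that $\Sigma_\lambda=\Sigma+\lambda I$ is invertible, and $\varepsilon>0$ such that*
$$
T\varepsilon^2\ge\max\{1,\ \operatorname{Tr}(\Sigma\Sigma_\lambda^{-1})+m\}. \tag{2}
$$
*Put $D=\tau\|\Sigma\|\Sigma_\lambda+(\varepsilon^2/\tau)I$. With probability at least $1-e^{-2T\varepsilon^2}$, the following hold for all $\tau>0$ and all $M_0\in\mathcal M_\tau$.*

*(a) For all $u,w\in\mathbb R^N$,*
$$
|u^\top(\nabla\hat R(w)-\Sigma w)|\lesssim\|u\|_D\|w\|_D.
$$

*(b) Every $M\in\mathcal M_\tau$ satisfies $\hat\Sigma(M)\succeq\Sigma-CD$, and some $M^*\in\mathcal M_\tau$ satisfies $\hat\Sigma(M^*)\preceq\Sigma+CD$.*

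**Theorem 2.1.** *Let $\tau\sim\varepsilon_{\mathbf r}/\|\Sigma\|$ and $\Delta_\Sigma=C\|\Sigma\|\varepsilon_{\mathbf r}$. With probability at least $1-\delta$, for all $w$,*
$$
\|\nabla\hat R(w)-\Sigma w\|\le\Delta_\Sigma\|w\|,\qquad
|\hat R(w)-R(w)|\le\tfrac12\Delta_\Sigma\|w\|^2.
$$
*If $M_0$ minimizes $\|\hat\Sigma(M)\|$ over $\mathcal M_\tau$, then on the same event $\nabla\hat R$ is $(\|\Sigma\|+\Delta_\Sigma)$-Lipschitz.*

*Proof.* Take $\lambda=\|\Sigma\|$ and $\varepsilon=\varepsilon_{\mathbf r}$. Condition (2) holds because $\operatorname{Tr}(\Sigma\Sigma_\lambda^{-1})\le\mathbf r(\Sigma)$. Moreover,
$$
\|D\|=2\tau\|\Sigma\|^2+\varepsilon_{\mathbf r}^2/\tau\lesssim\|\Sigma\|\varepsilon_{\mathbf r}.
$$
Part (a) gives the first bound. The second follows from $2\hat R(w)=w^\top\nabla\hat R(w)$. The last claim follows from Lemma 2.1 and $\|\hat\Sigma(M_0)\|\le\|\hat\Sigma(M^*)\|$. ∎

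With $\nabla\hat R$ as the increment and step size $1/\|\hat\Sigma(M_0)\|$, the iteration of HKPZ becomes ordinary projected gradient descent on a smooth convex function.

**Remark 2.1 (Computation).** The value $2\hat R(w)$ is the minimum of $P_Ts$ over $s\in\mathbb R^T$ and $M\in\mathcal M_\tau$, subject to
$$
\begin{pmatrix}s_t&X_t^\top w\\ X_t^\top w&1+X_t^\top(M_0+M)X_t\end{pmatrix}\succeq0,\qquad t=1,\dots,T.
$$
These matrix inequalities are also linear in $w$, so the portfolio can be optimized in the same program. The offset in Theorem 2.1 solves a similar program. Since $\mathcal M_\tau$ is an explicit compact set with nonempty interior, $\hat R$ and $\nabla\hat R$ can be evaluated to accuracy $\eta$ in time polynomial in the input size and $\log(1/\eta)$.

**Remark 2.2 (Tuning).** Proposition 2.1 is uniform in $\tau$, so $\tau$ may depend on the data. Given $K$, $\delta$ and $m$, it suffices to know $\operatorname{Tr}\Sigma$ and $\|\Sigma\|$ up to constant factors. Both can be estimated when $\varepsilon_{\mathbf r}$ is below a small constant.

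For the trace, take a median of means of $\|X_t\|^2$. For the norm, let $g(\tau)=\tau\min_{M\in\mathcal M_\tau}\|\hat\Sigma(M)\|$. The substitution $M=\tau B$ shows that $g$ is continuous and nondecreasing. By part (b),
$$
|g(\tau)-x|\le C(x^2+\varepsilon_{\mathbf r}^2),\qquad x=\tau\|\Sigma\|.
$$
Let $c=1/(16C)$ and suppose $\varepsilon_{\mathbf r}\le c$. Then $g<c$ at $x=c/2$ and $g>c$ at $x=2c$. Solving $g(\tau)=c$ by bisection therefore determines $\|\Sigma\|$ within a factor of two.

**Remark 2.3.** By part (b), the family $\hat\Sigma(M)$ contains a rate-optimal estimate of $\Sigma$. Our proof uses $\Sigma$ to locate $M^*$, so it gives no algorithm for the matrix. The function (1) never has to identify $M^*$, because it may choose a different $M$ for each portfolio.

## 3 Well-conditioned case

Let $h:\mathbb R^N\to(-\infty,\infty]$ be proper, closed and convex. It may encode the budget constraint, short-sale or gross exposure limits, and transaction costs. For a risk aversion $\gamma>0$ and a mean estimator $\hat\mu$, put
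$$
F(w)=\gamma R(w)-\mu^\top w+h(w),\qquad
\hat F(w)=\gamma\hat R(w)-\hat\mu^\top w+h(w).
$$
The global minimum variance (GMV) problem is obtained by dropping both linear terms and letting $h$ be the indicator of the feasible set.

In this section $\Sigma$ is invertible, with condition number $\kappa$, and $w^*$ minimizes $F$. We begin with a deterministic statement.

**Lemma 3.1.** *Suppose that $\|\nabla\hat R(w)-\Sigma w\|_{\Sigma^{-1}}\le\alpha\sigma(w)$ for all $w$, where $\alpha\le1/4$, and that $\|\hat\mu-\mu\|_{\Sigma^{-1}}\le\alpha_\mu$. Then $\hat F$ has a minimizer, and every minimizer $\hat w$ satisfies*
$$
F(\hat w)-F(w^*)\le\gamma^{-1}\big(\gamma\alpha\,\sigma(w^*)+\alpha_\mu\big)^2.
$$

*Proof.* We have $2\hat R(w)=w^\top\nabla\hat R(w)\ge\frac34\sigma(w)^2$, so a minimizer exists. Its optimality condition implies
$$
e:=\gamma\big(\Sigma\hat w-\nabla\hat R(\hat w)\big)+\hat\mu-\mu\in\partial F(\hat w).
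$$
Let $x=\sigma(\hat w-w^*)$. By strong convexity of $F$ and the bound $\sigma(\hat w)\le\sigma(w^*)+x$,
$$
F(\hat w)-F(w^*)\le e^\top(\hat w-w^*)-\frac\gamma2x^2
\le\big(\gamma\alpha\sigma(w^*)+\alpha_\mu\big)x-\frac\gamma4x^2.
$$
Maximizing over $x$ gives the claim. ∎

**Theorem 3.1.** *Suppose that $T\ge C\kappa(N+\log(1/\delta)+m)$ and $\tau\sim\sqrt\kappa\,\varepsilon_N/\|\Sigma\|$. With probability at least $1-\delta$, for any $\hat\mu$ with $\|\hat\mu-\mu\|\lesssim\|\Sigma\|^{1/2}\varepsilon_N$, every minimizer $\hat w$ of $\hat F$ satisfies*
$$
F(\hat w)-F(w^*)\lesssim\kappa\big(\gamma^{-1}+\gamma\sigma(w^*)^2\big)\frac{N+\log(1/\delta)+m}{T}.
$$
*For the GMV problem over any nonempty closed convex set,*
$$
R(\hat w)\le(1+C\kappa\varepsilon_N^2)\,R(w^*).
$$

*Proof.* Apply Proposition 2.1 with $\lambda=0$ and $\varepsilon=\varepsilon_N$. Then $D\preceq C\sqrt\kappa\,\varepsilon_N\Sigma$, so Lemma 3.1 applies with $\alpha,\alpha_\mu\lesssim\sqrt\kappa\,\varepsilon_N$. For GMV, take $\alpha_\mu=0$. ∎

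The efficient mean estimator of Depersin and Lecué (2022) has the required accuracy with probability $1-\delta$.

Theorem 3.1 of HKPZ has $\kappa^2(\mathbf r(\Sigma)\log\mathbf r(\Sigma)+\log(1/\delta))$ where we have $\kappa(N+\log(1/\delta))$. Since $N\le\kappa\,\mathbf r(\Sigma)$, we save at least the logarithm in the first term, and a factor $\kappa$ in the second. We also replace their $\|\Sigma\|\|w^*\|^2$ by the smaller $\sigma(w^*)^2$.

The same linear dependence on $\kappa$ appears in the squared error of fast robust regression algorithms (Jambulapati et al., 2021; Adil et al., 2026). The latter paper gives evidence that, in regression, efficient algorithms cannot avoid it with subquadratic sample size.

## 4 Ill-conditioned case

We now allow $\Sigma$ to be singular and $N$ to exceed $T$. A penalty takes the place of early stopping, and expected returns can be included.

**Corollary 4.1.** *Suppose that $\|\hat\mu-\mu\|\le\Delta_\mu$. Let $\hat w$ minimize $\hat F(w)+\frac\gamma2\Delta_\Sigma\|w\|^2+\Delta_\mu\|w\|$. On the event of Theorem 2.1,*
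$$
F(\hat w)\le\inf_w\big\{F(w)+\gamma\Delta_\Sigma\|w\|^2+2\Delta_\mu\|w\|\big\}.
$$

*Proof.* The penalized objective lies between $F$ and the expression in braces. ∎

HKPZ point out that an error proportional to $\|\Sigma\|\|w\|^2$ can far exceed the risk of a well-hedged portfolio. Gaussian data permit more. There the sample volatility has error of order $\|\Sigma\|^{1/2}\varepsilon_{\mathbf r}\|w\|$, with $m=0$ (Liaw et al., 2017). We now attain this bound with a computable norm.

The volatility is the support function of
$$
\Sigma^{1/2}\mathbb B=\{\mathsf E\,yX:\ \mathsf Ey^2\le1\}.
$$
We imitate this description on the sample and restrict the multipliers $y$. Given $L>0$, $\beta\in[0,1]$ and a constant $C_0$, define
$$
\mathcal Y_\beta=\Big\{y\in\mathbb R^T:\ P_Ty^2\le(1+\beta)^2,\quad \beta\max_ty_t^2\le C_0,\quad P_T\,y^2XX^\top\preceq LI\Big\}.
$$
Let $\mathcal Z_\beta=\{P_T\,yX:y\in\mathcal Y_\beta\}$, and let $s_\beta$ be its support function. For $\rho>0$, put
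$$
\hat{\mathcal E}=\bigcap_{0\le i\le\log_2T}\big(\mathcal Z_{2^{-i}}+\rho\mathbb B\big),\qquad
\hat\sigma(w)=\max_{z\in\hat{\mathcal E}}w^\top z.
$$
The set $\hat{\mathcal E}$ is compact, convex and symmetric, and it contains $\rho\mathbb B$. Thus $\hat\sigma$ is a norm for every data set. After introducing variables $p_t\ge y_t^2$, it is the value of a bounded, strictly feasible semi-definite program of polynomial size.

**Theorem 4.1.** *There is a constant $C_0$ for which the following holds. Suppose that $\varepsilon_{\mathbf r}\le1$, $L\ge C_0\|\Sigma\|$ and $\rho\ge C_0\|\Sigma\|^{1/2}\varepsilon_{\mathbf r}$. With probability at least $1-\delta$,*
$$
\Sigma^{1/2}\mathbb B\ \subset\ \hat{\mathcal E}\ \subset\ \Sigma^{1/2}\mathbb B+\big(\rho+C\sqrt L\,\varepsilon_{\mathbf r}\big)\mathbb B, \tag{3}
$$
*and, for all $w$,*
$$
|s_0(w)^2-\sigma(w)^2|\lesssim L\,\varepsilon_{\mathbf r}\|w\|^2. \tag{4}
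$$

The proof is in Appendix A.3. When $L$ and $\rho$ have the smallest permitted order, the Hausdorff error in (3) is at most a constant times
$$
\sqrt{\frac{\operatorname{Tr}\Sigma}{T}}+\sqrt{\frac{\|\Sigma\|(\log(1/\delta)+m)}{T}}.
$$
With this choice, let $\hat w$ minimize $\hat\sigma$ over a closed convex set, and let $w^*$ be any point of that set. Squaring $\sigma(\hat w)\le\hat\sigma(\hat w)\le\hat\sigma(w^*)$ gives
$$
R(\hat w)-R(w^*)\lesssim\sigma(w^*)\|\Sigma\|^{1/2}\|w^*\|\,\varepsilon_{\mathbf r}+\|\Sigma\|\|w^*\|^2\varepsilon_{\mathbf r}^2.
$$

For example, consider a one-factor market with $\|\Sigma\|\sim N$ and $\mathbf r(\Sigma)\sim1$, whose GMV portfolio has $\|w^*\|^2\sim\sigma(w^*)^2\sim1/N$. For fixed $\delta$ and $m$, the ratio $R(\hat w)/R(w^*)$ tends to one once $T/N\to\infty$. Corollary 4.1 of HKPZ gives this conclusion only when $T/N^2\to\infty$.

**Remark 4.1.** The seminorm $s_0$ has $L$ as its only parameter. By (4), a single convex model with $L\sim\|\Sigma\|$ attains the optimal variance rate for every $\delta$ and $m$ with $\varepsilon_{\mathbf r}\le1$, without knowing either.

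## 5 Comparison with benchmark risk models

Call a risk model *radial* if, for every unit vector $w$, its variance estimate has the form
$$
\hat V(w)=\Phi_w\big(X_1^\top w,\dots,X_T^\top w;\ \|X_1\|,\dots,\|X_T\|\big),
$$
where $\Phi_w$ is convex in its first $T$ arguments. This class contains the sample variance, norm-truncated covariance estimators, and averages of Huber losses with norm-dependent weights and thresholds.

**Proposition 5.1.** *Let $N\ge2$ and $T/N^2\le m\le T/\sqrt N$. For every radial model there are a distribution and an adversary satisfying Assumption 2.1, with $K=5$ and $\frac14I\preceq\Sigma\preceq2I$, such that*
$$
|\hat V(e_1)-\sigma(e_1)^2|\ge\frac1{25}\Big(\frac{m\sqrt N}{T}\Big)^{2/3}
$$
*with probability greater than $1/4$.*

For $m=N$ and $T=N^{3/2}$, every radial model has constant worst-case error, while (1) has error $O(N^{-1/4})$. The proof is in Appendix A.4.

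## 6 Conclusion and discussion

A polynomial-time risk model can be convex and still attain the optimal rate under heavy tails and outliers. The robust action proposed by HKPZ can therefore be chosen as the gradient of a smooth convex function. Whatever makes robust covariance estimation hard must come from requiring the risk model to be exactly quadratic.

The results have limitations. A general semi-definite solver is slower than the nearly linear-time routine used by HKPZ. We assume independent observations before corruption, have not optimized constants, and make no empirical claims. Fast solvers for (1), and comparable models for expected shortfall, are natural next steps.

## A Proofs

### A.1 A trimming lemma

All the upper bounds rest on one probabilistic statement. Fix $\lambda$ and $\varepsilon$ as in Proposition 2.1, and write $|w|=\|w\|_{\Sigma_\lambda}$.

**Lemma A.1.** *There is a constant $C_1\ge1$ such that the following holds with probability at least $1-e^{-2T\varepsilon^2}$. For all $u,w\in\mathbb R^N$ and $M\succeq0$, the indices can be partitioned into sets $S$ and $G$ so that, with $q_t=X_t^\top MX_t$:*

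1. *$\#S\le C_1\varepsilon^2T$, and $\varepsilon(X_t^\top w)^2\le|w|^2$ for $t\in G$;*
2. *$P_G(X^\top u)^4\le C_1|u|^4$ and $P_G(X^\top w)^4\le C_1|w|^4$;*
3. *$\big|P_G(X^\top u)(X^\top w)-u^\top\Sigma w\big|\le C_1\varepsilon|u||w|$;*
4. *$P_Gq^2\le C_1[\operatorname{Tr}(M\Sigma_\lambda)]^2$ and $P_Gq\le\operatorname{Tr}(M\Sigma)+C_1\varepsilon\operatorname{Tr}(M\Sigma_\lambda)$.*

*Proof.* Put $n=T\varepsilon^2$, $Z=\Sigma_\lambda^{-1/2}X$ and $\Gamma=\mathsf EZZ^\top$. Then $\Gamma\preceq I$ and $\operatorname{Tr}\Gamma\le n$. Let $\psi(x)=\max(-1,\min(x,1))$. We use two elementary facts:
$$
e^{\psi(x)}\le1+x+x^2,\qquad
|\mathsf E\psi(W)-\psi(\mathsf EW)|\le2\min(\mathsf EW^2,1). \tag{5}
$$
The second holds for any square-integrable $W$, because $|\psi|\le1$ and $|\psi(x)-x|\le x^2/4$.

We also use the PAC-Bayesian inequality (see Zhivotovskiy, 2024). For i.i.d. $Z_t$, a bounded measurable $f$ and a fixed prior $\pi$, with probability at least $1-e^{-x}$, every probability measure $\nu$ satisfies
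$$
\mathsf E_{\theta\sim\nu}P_Tf(Z,\theta)\le\mathsf E_{\theta\sim\nu}\log\mathsf E_Ze^{f(Z,\theta)}+\frac{\mathrm{KL}(\nu\|\pi)+x}{T}. \tag{6}
$$
We apply (6) three times to the uncorrupted sample, with $x=4n$. The total failure probability is at most $3e^{-4n}\le e^{-2n}$.

*Step 1: fourth moments.* For a unit vector $u$, take $\pi=\mathcal N(0,I/n)$ and $\nu=\mathcal N(u,I/n)$. The divergence is $n/2$. Moreover,
$$
\mathsf E_\nu\theta^\top\Gamma\theta\le2,\qquad
\mathsf E_\nu(\theta^\top\Gamma\theta)^2\le3(\mathsf E_\nu\theta^\top\Gamma\theta)^2\le12.
$$
Let $f=\psi^2(\varepsilon(Z^\top\theta)^2)$. Since $0\le f\le1$,
$$
\log\mathsf E_Ze^f\le2\,\mathsf E_Zf\le2K^4\varepsilon^2(\theta^\top\Gamma\theta)^2.
$$
By symmetry, $|Z^\top\theta|\ge|Z^\top u|$ with $\nu$-probability at least $1/2$. Hence (6) gives, for all unit $u$,
$$
P_T\psi^2\big(\varepsilon(Z^\top u)^2\big)\lesssim\varepsilon^2. \tag{7}
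$$
Minkowski's inequality gives $\mathsf E\|Z\|^4\le K^4n^2$. Applying (6) with $\nu=\pi$ to a function that does not depend on $\theta$, we likewise get
$$
P_T\psi^2(\varepsilon\|Z\|^2/n)\lesssim\varepsilon^2. \tag{8}
$$

*Step 2: products.* For unit vectors $u,w$, take the prior $\pi\otimes\pi$ and $\nu=\mathcal N(u,I/n)\otimes\mathcal N(w,I/n)$. The divergence is $n$. Let $W=\varepsilon(Z^\top\theta)(Z^\top\theta')$. By (5) and Cauchy–Schwarz,
$$
\log\mathsf E_Ze^{\psi(W)}\le\varepsilon\,\theta^\top\Gamma\theta'+K^4\varepsilon^2(\theta^\top\Gamma\theta)(\theta'^\top\Gamma\theta').
$$
Therefore $P_T\mathsf E_\nu\psi(W)\le\varepsilon u^\top\Gamma w+C\varepsilon^2$. Next, $\mathsf E_\nu W=\varepsilon(Z^\top u)(Z^\top w)$, and
$$
\begin{aligned}
\mathsf E_\nu W^2&=\varepsilon^2\big((Z^\top u)^2+\|Z\|^2/n\big)\big((Z^\top w)^2+\|Z\|^2/n\big)\\
&\le\varepsilon^2\big((Z^\top u)^4+(Z^\top w)^4+2\|Z\|^4/n^2\big).
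\end{aligned}
$$
By (7) and (8), $P_T\min(\mathsf E_\nu W^2,1)\lesssim\varepsilon^2$. Using (5), and then replacing $u$ by $-u$, we obtain
$$
\big|P_T\psi\big(\varepsilon(Z^\top u)(Z^\top w)\big)-\varepsilon u^\top\Gamma w\big|\lesssim\varepsilon^2. \tag{9}
$$
Replacing $m\le n$ observations changes the averages in (7) and (9) by at most $2\varepsilon^2$. Both bounds thus hold for the observed sample. The rest of the proof is deterministic.

*Step 3: matrices.* We use a rounding argument as in Depersin and Lecué (2022) and HKPZ. Let $B=\sum_ib_iv_iv_i^\top$ be the spectral decomposition of a positive semi-definite matrix of trace one. Let $v=\sum_i\pm\sqrt{b_i}\,v_i$ with independent random signs, and put $U=\varepsilon(Z^\top v)^2$. Then $\|v\|=1$, $\mathsf E_vU=\varepsilon Z^\top BZ$ and $\mathsf E_vU^2\le3(\mathsf E_vU)^2$.

By the Paley–Zygmund inequality, $U\ge\frac12\mathsf E_vU$ with probability at least $1/12$. Hence $\psi^2(\mathsf E_vU)\le48\,\mathsf E_v\psi^2(U)$. By (5), also $\psi(\mathsf E_vU)\le\mathsf E_v\psi(U)+6\psi^2(\mathsf E_vU)$. Averaging (7) and (9) over $v$ gives
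$$
P_T\psi^2(\varepsilon Z^\top BZ)\lesssim\varepsilon^2,\qquad
P_T\psi(\varepsilon Z^\top BZ)\le\varepsilon\operatorname{Tr}(B\Gamma)+C\varepsilon^2. \tag{10}
$$

*Step 4: the partition.* By homogeneity, assume $|u|=|w|=\operatorname{Tr}(M\Sigma_\lambda)=1$. An argument equal to zero is simply omitted. Apply (7), (9) and (10) to $\Sigma_\lambda^{1/2}u$, $\Sigma_\lambda^{1/2}w$ and $B=\Sigma_\lambda^{1/2}M\Sigma_\lambda^{1/2}$.

Let $S$ consist of the indices at which one of $\varepsilon(X_t^\top u)^2$, $\varepsilon(X_t^\top w)^2$ and $\varepsilon q_t$ exceeds one. By (7) and (10), $\#S\lesssim\varepsilon^2T$. On $G$, every occurrence of $\psi$ in (7), (9) and (10) acts as the identity. The set $S$ contributes at most $\#S/T$ in absolute value to each average. Dividing by $\varepsilon$ or $\varepsilon^2$ proves the remaining claims. ∎

### A.2 Proof of Proposition 2.1

We work on the event of Lemma A.1. Every eigenvalue $x$ of $\Sigma_\lambda$ is at most $2\|\Sigma\|$, so
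$$
\tau\|\Sigma\|x+\varepsilon^2/\tau\ge2\varepsilon\sqrt{\|\Sigma\|x}\ge\varepsilon x.
$$
Consequently,
$$
\tau\|\Sigma\|\Sigma_\lambda\preceq D,\qquad(\varepsilon^2/\tau)I\preceq D,\qquad\varepsilon\Sigma_\lambda\preceq D. \tag{11}
$$

*Part (a).* Fix $u$ and $w$, and set
$$
\xi_t=X_t^\top w,\qquad q_t=X_t^\top(M_0+M_w)X_t,\qquad y_t=\frac{\xi_t}{1+q_t},\qquad V=P_T\,y^2XX^\top.
$$
By Lemma 2.1, $\nabla\hat R(w)=P_T\,yX$. The gradient of $M\mapsto w^\top\hat\Sigma(M_0+M)w$ at $M_w$ is $-V$. Hence $M_w$ maximizes $\operatorname{Tr}(VM)$ over $\mathcal M_\tau$, and
$$
a^2:=\tau\|V\|=\operatorname{Tr}(VM_w)\le P_T\,y^2q. \tag{12}
$$

Take the partition of Lemma A.1 for $(u,w,M_0+M_w)$. Note that $\operatorname{Tr}((M_0+M_w)\Sigma_\lambda)\le4\tau\|\Sigma\|$. For $v\in\{u,w\}$, the Cauchy–Schwarz and Hölder inequalities, together with (11), give
$$
P_S|y\,X^\top v|\le\sqrt{C_1}\,\varepsilon\|V\|^{1/2}\|v\|\le\sqrt{C_1}\,a\|v\|_D, \tag{13}
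$$
$$
P_G\,q|\xi\,X^\top v|\le4C_1\tau\|\Sigma\|\,|w||v|\le4C_1\|w\|_D\|v\|_D. \tag{14}
$$
In (12), use $y^2q\le|y\xi|$ on $S$ and $y^2q\le q\xi^2$ on $G$. Then (13) and (14) with $v=w$ yield
$$
a^2\le\sqrt{C_1}\,a\|w\|_D+4C_1\|w\|_D^2,
$$
so $a\le3\sqrt{C_1}\|w\|_D$. Finally,
$$
u^\top(\nabla\hat R(w)-\Sigma w)=P_S\,yX^\top u+P_G(y-\xi)X^\top u+\big(P_G\,\xi X^\top u-u^\top\Sigma w\big).
$$
We bound the first term by (13). We bound the second by (14), since $|y-\xi|\le q|\xi|$. The third is bounded by claim 3 of Lemma A.1 and (11). The total is at most $8C_1\|u\|_D\|w\|_D$ in absolute value.

*Part (b).* Given $M\in\mathcal M_\tau$, put $q_t=X_t^\top MX_t$ and take the partition for $(w,w,M)$. Since $1/(1+q)\ge1-q$,
$$
w^\top\hat\Sigma(M)w\ge P_G\xi^2-P_G\,q\xi^2\ge\sigma(w)^2-3C_1\|w\|_D^2.
$$

For the upper bound, let $B\succeq0$ have trace one. Put $q_t=X_t^\top BX_t$ and take the partition for $(0,0,B)$. By claims 1 and 4 and by (11),
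$$
\operatorname{Tr}\big(B\hat\Sigma(\tau B)\big)=P_T\frac{q}{1+\tau q}\le P_Gq+\frac{\#S}{\tau T}\le\operatorname{Tr}\big(B(\Sigma+2C_1D)\big).
$$
The function $\operatorname{Tr}\big(B(\hat\Sigma(M)-\Sigma-2C_1D)\big)$ is continuous, convex in $M$ and linear in $B$, and both variables range over compact convex sets. By the minimax theorem, a single $M^*\in\mathcal M_\tau$ makes it nonpositive for all $B$. ∎

### A.3 Proof of Theorem 4.1

Rescale so that $\|\Sigma\|=1$, and take $C_0=800C_1$. For $j\ge0$, put
$$
\varepsilon_j=2^j\varepsilon_{\mathbf r},\qquad|w|_j^2=\sigma(w)^2+4^{-j}\|w\|^2.
$$
The pair $(\lambda,\varepsilon)=(4^{-j},\varepsilon_j)$ satisfies (2), and we call it scale $j$. Lemma A.1 holds at all scales at once, except with probability at most $\sum_j\exp(-2\cdot4^jT\varepsilon_0^2)\le\delta$. We work on this event, which is contained in the event of Theorem 2.1. Fix a unit vector $w$, and write $\sigma=\sigma(w)$ and $\xi_t=X_t^\top w$.

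*Lower bound.* We claim that, for every $\beta\in[0,1]$,
$$
s_\beta(w)\ge\sigma-10C_1\varepsilon_0. \tag{15}
$$
Since $s_\beta\ge0$, we may assume $\sigma>10C_1\varepsilon_0$. Choose $j$ with $2^{-j-1}<\sigma\le2^{-j}$. Then $|w|_j^2\le5\sigma^2$ and $\sigma\varepsilon_j\le\varepsilon_0$.

Given $M\in\mathcal M_1$, take the partition for $(w,w,M)$ at scale $j$, and put $A=P_G\xi^2$. Claim 3 gives $|A-\sigma^2|\le5C_1\varepsilon_0\sigma$. Hence $A\ge\sigma^2/2$ and $\sqrt A\ge\sigma-5C_1\varepsilon_0$. The sequence $\zeta=\xi\mathbf 1_G/\sqrt A$ therefore satisfies $P_T\zeta^2=1$ and $P_T\zeta^4\le100C_1$. Define
$$
y=(1+\beta)\,\zeta\,\mathbf 1\{\beta\zeta^2\le200C_1\}.
$$
This vector satisfies the first two constraints of $\mathcal Y_\beta$. The fourth-moment bound gives $P_T\zeta^2\mathbf 1\{\beta\zeta^2>200C_1\}\le\beta/2$, so
$$
P_T\,y\xi\ge(1+\beta)(1-\beta/2)\sqrt A\ge\sigma-5C_1\varepsilon_0.
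$$
By Cauchy–Schwarz and claim 4,
$$
P_T\,y^2X^\top MX\le4\sqrt{100C_1}\cdot2\sqrt{C_1}=80C_1\le L.
$$

Now consider the compact convex set of all $y$ that satisfy the first two constraints and $P_T\,y\xi\ge\sigma-5C_1\varepsilon_0$. We have shown that, for each $M\in\mathcal M_1$, it contains a point with $P_T\,y^2X^\top MX\le L$. This expression is convex in $y$ and linear in $M$. By the minimax theorem, one point works for every $M$, and that point lies in $\mathcal Y_\beta$. This proves (15). Comparing support functions gives the first inclusion in (3).

*Upper bound.* Let $j\ge0$ be the largest integer with $\sigma\le2^{-j}$ and $\varepsilon_j\le1$. Maximality gives $2^{-j}\le2(\sigma+\varepsilon_0)$. Since $T^{-1/2}\le\varepsilon_j\le1$, one of the dyadic values $\beta$ used in $\hat{\mathcal E}$ lies in $[\varepsilon_j,2\varepsilon_j)$. Fix this $\beta$ and any $y\in\mathcal Y_\beta$.

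For $0\le i\le j$, let $S_i,G_i$ be the partition for $(w,w,0)$ at scale $i$, and note that $|w|_i^2\le2\cdot4^{-i}$. Every index belongs to $G_j$, to $S_0$, or to $S_i\cap G_{i-1}$ for some $1\le i\le j$. We bound the three contributions in turn.

First, by claim 3,
$$
P_{G_j}\xi^2\le\sigma^2+2C_1\varepsilon_02^{-j}\le(\sigma+2C_1\varepsilon_0)^2.
$$
Since $\beta\sigma\le2\varepsilon_0$, the first constraint of $\mathcal Y_\beta$ gives
$$
P_{G_j}|y\xi|\le(1+\beta)(\sigma+2C_1\varepsilon_0)\le\sigma+C\varepsilon_0.
$$

Second, the matrix constraint gives $P_T\,y^2\xi^2\le L$. Thus $P_{S_0}|y\xi|\le\sqrt{C_1L}\,\varepsilon_0$.

Third, $S_i\cap G_{i-1}$ has at most $C_1\varepsilon_i^2T$ elements, and $|\xi_t|\lesssim2^{-i}\varepsilon_i^{-1/2}$ on it by claim 1. The second constraint gives $|y_t|\lesssim\varepsilon_j^{-1/2}$. Hence
$$
\sum_{i=1}^jP_{S_i\cap G_{i-1}}|y\xi|\lesssim\varepsilon_j^{-1/2}\sum_{i=1}^j2^{-i}\varepsilon_i^{3/2}=\varepsilon_0\sum_{i=1}^j2^{(i-j)/2}\lesssim\varepsilon_0.
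$$

Altogether, $s_\beta(w)\le\sigma+C\sqrt L\,\varepsilon_0$. Since $\hat\sigma(w)\le s_\beta(w)+\rho$, the second inclusion in (3) follows.

*Proof of (4).* The partition at scale zero gives
$$
s_0(w)\le\sqrt{\sigma^2+2C_1\varepsilon_0}+\sqrt{C_1L}\,\varepsilon_0.
$$
Combine this with (15) for $\beta=0$ and square, using $s_0\ge0$ and $\sigma,\varepsilon_0\le1\le L$. ∎

### A.4 Proof of Proposition 5.1

Put $b=(T/(m\sqrt N))^{1/3}$, so that $1\le b\le\sqrt N$, and let $p=b^{-4}/8$. For $|\zeta|\le\sqrt N$, define
$$
X=\Big(\zeta,\ \sqrt{\tfrac{N-\zeta^2}{N-1}}\;\omega\Big),
$$
where $\omega$ is an independent uniform vector in $\{-1,1\}^{N-1}$. All such vectors have norm $\sqrt N$. On samples of them, $\hat V(e_1)$ is therefore a fixed convex function $\Phi$ of the first coordinates.

We compare two symmetric laws for $\zeta$. Under the first, $|\zeta|=1/2$. Under the second, $|\zeta|=b$ with probability $p$, and $|\zeta|=1/2$ otherwise. Both satisfy $\frac14\le\mathsf E\zeta^2\le\frac38$ and $\mathsf E\zeta^4\le1$. Hence $\Sigma$ is diagonal and $\frac14I\preceq\Sigma\preceq2I$. For $u=(u_1,u')$,
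$$
\mathsf E^{1/4}(X^\top u)^4\le|u_1|+\sqrt2\cdot3^{1/4}\|u'\|\le\sqrt5\,\|u\|\le5\sigma(u).
$$
The two values of $\sigma(e_1)^2$ differ by $p(b^2-\frac14)\ge\frac3{32}b^{-2}$.

Couple the two samples $\zeta^0,\zeta^1\in\mathbb R^T$ so that they have the same signs and differ on a random set $H$. This set contains each index independently with probability $p$, so $\#H\le4pT$ with probability at least $3/4$. On that event, split $H$ into $\ell$ possibly empty sets $H_1,\dots,H_\ell$ of size at most $m$, where
$$
\ell=\lceil4pT/m\rceil=\lceil\sqrt N/(2b)\rceil\le\sqrt N/b.
$$
Put $z^{(i)}=\zeta^0+\ell(\zeta^1-\zeta^0)\mathbf 1_{H_i}$. Its entries are at most $\ell b\le\sqrt N$ in absolute value, so it is realized by an admissible corruption of the first sample. The average of the $z^{(i)}$ is $\zeta^1$, and convexity gives
$$
\Phi(\zeta^1)\le\max_i\Phi(z^{(i)}).
$$

Under the first law, let the adversary draw $H$ and, when $\#H\le4pT$, choose the maximizing $z^{(i)}$. Under the second law, let it do nothing. Suppose that in both experiments the error is below $b^{-2}/25$ with probability at least $3/4$. Then the three events have a common outcome, at which
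$$
\tfrac3{32}b^{-2}\le p\big(b^2-\tfrac14\big)<\tfrac2{25}b^{-2}.
$$
This is a contradiction. ∎
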